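# Detecting Changes in Conditional Copulas with Unknown Margins: Sharp Rates and an Irrational Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a change in the conditional copula of $(X,Y)$ given $Z\in[0,1]^d$ can be detected from two independent samples of size $n$, when the conditional margins and the law of $Z$ are unknown and may also change. Changes are measured through a smooth kernel mean embedding. We assume that the joint conditional distribution function and the density of $Z$ are $\beta$-Hölder in $z$, and that this density is bounded away from zero. In $(x,y)$ we assume only continuity of the margins. For every $d$, every $\beta>0$, and changes of Hölder smoothness $\gamma\ge\beta$, we find the minimax rates for detecting and estimating the change, up to constants. In the same model, partial Spearman's rho and every other non-constant smooth moment of the partial copula have minimax rate

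$$\max\Big\{n^{-1/2},\; n^{-\frac{\beta}{\beta+d}-\frac{\beta}{2\beta+d}}\Big\}.$$

Root-$n$ estimation is therefore possible exactly when $\beta/d\ge(\sqrt{17}-1)/8\approx0.39$, whereas the classical threshold for smooth functionals is $1/4$. For $\beta\le1$ this rate is sharp even when the copula does not depend on $z$.

## 1 Introduction

The dependence between two variables can change while their individual behaviour stays the same, and conversely. Copulas separate these two kinds of change, and conditional copulas do so in the presence of confounders. Gavioli-Akilagun, Wood and Quinzan (2026), henceforth GWQ, propose to compare the conditional copulas before and after a candidate change point through an integrated squared maximum mean discrepancy $Q$. Their approach needs no model for the dependence, and it leaves the margins and the confounders free to drift.

This freedom has a statistical cost, because the conditional margins must be learned from the same data. How small a change can be detected by a test that keeps its level under such drift? When do the unknown margins cost nothing?

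In this work we answer both questions for laws that are $\beta$-Hölder in the confounders, in the sense of Assumption 3.1. For $\kappa\ge0$ put

$$\rho_n(\kappa)=\max\Big\{n^{-\frac1{2+\kappa}},\; n^{-\frac{2+\beta/(\beta+d)}{2+\kappa+d/\beta}}\Big\}.\tag{1}$$

For a change of smoothness $\gamma\ge\beta$, the detection boundary for $\sqrt Q$ is $\rho_n(d/(2\gamma))$, and the minimax rate for estimating the change is $\rho_n(d/\gamma)$. For non-constant smooth moments of the partial copula the minimax rate is $\rho_n(0)$.

The first term in (1) is the rate available with known margins and uniform confounders. The second is the price of not knowing the margins. It arises because observations with nearby confounder values supply a quantile scale of resolution only $n^{-\beta/(\beta+d)}$. Dependence below this resolution still affects $Q$, and it must be recovered from the relative order of exceptionally close pairs.

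### 1.1 Related work

GWQ state an upper bound for a nearest neighbour estimator of $Q$. They calibrate it by permutation, which has no level guarantee once drift destroys exchangeability, and they give no lower bound. Huang and Song (2026) detect changes in an innovation copula at the root-$n$ rate when covariates act through a parametric model.

Kernel estimators of conditional copulas were studied by Veraverbeke et al. (2011). For a copula that does not depend on the covariate, Portier and Segers (2018), building on Gijbels et al. (2015), prove root-$n$ convergence. They assume one covariate, margins with more than three derivatives, and a twice differentiable copula. The partial copula and its Spearman correlation appear in Bergsma (2011), Liu et al. (2018) and Chernozhukov et al. (2024). Escanciano and Gazzei (2026) obtain root-$n$ debiased estimators of this correlation under rate conditions on the nuisance estimators. These are sufficient conditions. We are not aware of an earlier minimax result for our model.

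The threshold $d/4$ for quadratic and doubly robust functionals is due to Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008, 2009). The closest result in form to (1) is the rate of Kennedy et al. (2024) for a smooth treatment effect with rough nuisance functions. Aronow and Lopatto (2026) and Hou and Li (2026) show that rough covariate densities can slow rates of this kind. Our lower bounds hold with uniform confounders, so they have a different cause. Neykov et al. (2021) give minimax rates for testing conditional independence, where the null specifies the copula. Here the common copula is unknown.

We borrow several tools. Projection kernel U-statistics follow Robins et al. (2008), and the use of two independent pilots follows Newey and Robins (2018). Random nuisance functions that are invisible to isolated observations appear in Robins et al. (2009) and Shen et al. (2020). Random sign priors are standard (Ingster and Suslina, 2003). The comparison with erasure channels is due to Polyanskiy and Wu (2017), and the Ramsey reduction to order comparisons goes back to Moran et al. (1985). The new ingredients are the splitting of the estimator along the gaps of a local sample, and the family of laws that shows this splitting to be optimal.

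### 1.2 Notation

We write $[k]=\{1,\dots,k\}$, and $|z|$ for the maximum norm. For a function $\phi$ on $[0,1]^d$ with values in a Hilbert space, $\|\phi\|_2$ is its Lebesgue $L^2$ norm. The norm $\|\phi\|_{C^\beta}$ is the largest of the supremum norms of its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of the highest order. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may change between lines. Unless stated otherwise they depend only on $d,\beta,\gamma,L$ and the feature map $\Phi$ introduced below.

## 2 Preliminaries

This section defines the objects to be compared.

### 2.1 Conditional copulas

Let $P_z$ be the law of $(X,Y)\in\mathbb R^2$ given $Z=z$, with continuous marginal distribution functions $F_z$ and $G_z$.

**Definition 2.1 (Conditional and partial copula).** The conditional copula $\mathcal C_z$ is the law of $(F_z(X),G_z(Y))$ under $P_z$. The partial copula is the unconditional law of $(F_Z(X),G_Z(Y))$. The *simplifying assumption* holds if $\mathcal C_z$ does not depend on $z$.

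### 2.2 Kernel mean embeddings

**Definition 2.2 (Smooth embedding).** Let $\mathcal H$ be a separable Hilbert space. Throughout, $\Phi:\mathbb R^2\to\mathcal H$ is a fixed $C^\infty$ map such that $\partial_1\partial_2\Phi$ does not vanish identically on $(0,1)^2$. We put

$$\mu(z)=\int\Phi\,d\mathcal C_z,\qquad \bar\mu=\mathbb E\,\mu(Z)=\mathbb E\,\Phi(F_Z(X),G_Z(Y)).$$

If $\partial_1\partial_2\Phi$ vanished identically, $\Phi$ would be additive and all copulas would have the same embedding. The definition therefore covers $\Phi(u)=K(\cdot,u)$ for every characteristic $C^\infty$ kernel $K$ on $\mathbb R^2$, including the Gaussian kernel used by GWQ. For $\Phi(u,v)=12uv-3$, the number $\bar\mu$ is partial Spearman's rho.

## 3 Methodology

We state the problem, construct one estimator, and use it to obtain the optimal rates. All proofs are in Appendix B.

### 3.1 Problem statement

We observe two independent i.i.d. samples of size $n$, from laws $P$ and $P'$ of $(X,Y,Z)$. Primes denote objects belonging to $P'$. The change and its size are

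$$\Delta=\mu-\mu',\qquad Q=\int\|\Delta(z)\|^2\,d\Lambda(z),\qquad \Lambda=\tfrac12(P_Z+P'_Z).$$

For a characteristic kernel this is the quantity of GWQ, and $Q=0$ exactly when $\mathcal C_z=\mathcal C'_z$ almost everywhere. Appendix A explains how this hypothesis differs from invariance of a causal mechanism. Fix $\beta>0$ and $L\ge2$.

**Assumption 3.1 (Smoothness in the confounders).**

1. $Z$ has a density $p$ on $[0,1]^d$ with $p\ge1/L$ and $\|p\|_{C^\beta}\le L$.
2. $F_z$ and $G_z$ are continuous for every $z$.
3. For all $x,y\in(-\infty,\infty]$, the function $z\mapsto P_z(X\le x,Y\le y)$ has $C^\beta$ norm at most $L$.

We write $\mathcal P_\beta$ for the class of such laws.

**Assumption 3.2 (Smooth change).** For a fixed $\gamma\in[\beta,\infty)$, it holds that $\|\Delta\|_{C^\gamma}\le L$.

Copulas are Lipschitz. So for $\beta\le1$, part 3 of Assumption 3.1 is equivalent, up to the constant, to the Hölder condition that GWQ place on the margins together with the same condition on the copula. Part 1 is stronger than their conditions on the confounders. The class $\mathcal P_\beta$ allows singular copulas. Like the copula itself, it is invariant under strictly increasing transformations of $X$ and of $Y$.

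### 3.2 Estimation via local gaps and close pairs

Write $s=(x,y)$, $S=(X,Y)$, $J_z=p(z)P_z$ and $V(z,s)=p(z)\,(F_z(x),G_z(y),1)$. Both $\mu$ and $p\mu$ have the form

$$m(z)=\int f(V(z,s))\,J_z(ds).$$

For $\mu$ take $f(v)=\Phi(v_1/v_3,v_2/v_3)/v_3$, and for $p\mu$ omit the final division. Since $1/L\le p\le L$, a smooth cutoff lets us take $f\in C_c^\infty(\mathbb R^3;\mathcal H)$.

**Sample splitting.** We use four independent groups. Two *pilots* $\mathcal D_1,\mathcal D_2$ have independent Poisson$(n)$ sizes. There are also $n$ *anchors* $(Z_i,S_i)$ and $n$ *partners* $(Z_j^*,S_j^*)$. These groups can be drawn from $6n$ observations outside an event of probability $e^{-cn}$, on which we return zero. Replacing $n$ by $\lfloor n/12\rfloor$ gives two independent copies from the original sample and changes only constants. We therefore work directly with the four groups.

**Scales.** Put $k=\lceil n^{\beta/(\beta+d)}\rceil$. Choose dyadic widths $h_0\ge h_1\ge h_2$ with

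$$h_0\asymp n^{-1/(\beta+d)},\qquad h_1\asymp\sqrt{h_0h_2}.$$

Then $nh_0^d\asymp k\asymp h_0^{-\beta}$. Let $\Pi_h(z,z^*)$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $h$.

**Linearisation.** For $l=1,2$ let

$$\hat V_l(z,s)=\frac1n\sum_{(X,Y,Z)\in\mathcal D_l}\Pi_{h_0}(z,Z)\,\big(\mathbf 1_{\{X\le x\}},\mathbf 1_{\{Y\le y\}},1\big).$$

Define the following functions of $(z,s)$:

$$a_i=\partial_if\big(\tfrac12(\hat V_1+\hat V_2)\big)\quad(i=1,2,3),\qquad a_0=f(\hat V_1)-\sum_{i=1}^3a_i\hat V_{1,i}.$$

**Splitting along gaps.** Consider the pilot observations in the $h_0$-cube containing $z$. Let $x_-$ be their largest $X$-value below $x$, or $-\infty$ if there is none. Define $y_-$ likewise, and put

$$\begin{aligned}
b_1(z,s,s^*)&=a_1\mathbf 1_{\{x^*\le x_-\}}+a_2\mathbf 1_{\{y^*\le y_-\}}+a_3,\\
b_2(z,s,s^*)&=a_1\mathbf 1_{\{x_-<x^*\le x\}}+a_2\mathbf 1_{\{y_-<y^*\le y\}}.
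\end{aligned}$$

Thus $b_1$ compares values in different gaps of the pilot sample, and $b_2$ compares values in the same gap.

Let $w$ be a bounded measurable weight on $[0,1]^d$, whose values are either scalars or continuous linear functionals on $\mathcal H$. Put

$$W(z,z^*)=\{w(z)+w(z^*)\}\Pi_{h_1}(z,z^*)-\int\Pi_{h_1}(z,\zeta)\,w(\zeta)\,\Pi_{h_1}(\zeta,z^*)\,d\zeta .$$

Our estimator of $\int wm$ is

$$\begin{aligned}
\hat m(w)={}&\frac1n\sum_iw(Z_i)\,a_0(Z_i,S_i)+\frac1{n^2}\sum_{i,j}W(Z_i,Z_j^*)\,b_1(Z_i,S_i,S_j^*)\\
&+\frac1{n^2}\sum_{i,j}\Pi_{h_2}(Z_i,Z_j^*)\,w(Z_i)\,b_2(Z_i,S_i,S_j^*).
\end{aligned}\tag{2}$$

It uses the $X$'s and $Y$'s only through their ranks.

### 3.3 Consistency and rates

**Proposition 3.3 (Bias and variance).** For every $P\in\mathcal P_\beta$ there is a function $\tilde m$ with $\sup_z\|\tilde m(z)-m(z)\|\le C(h_2^\beta+k^{-2})$ such that, for every $w$,

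$$\mathbb E\,\hat m(w)=\int w\tilde m,\qquad \mathbb E\|\hat m(w)-\mathbb E\,\hat m(w)\|^2\le C\sigma^2\|w\|_2^2,\qquad \sigma^2=\frac1n+\frac1{kn^2h_2^d}.$$

The factor $1/k$ in $\sigma^2$ is the gain from splitting. Only comparisons within a gap need the smallest width, and two nearby observations share a gap with probability $O(1/k)$.

Given $\kappa$, put $\rho=\rho_n(\kappa)$ and take $h_2\asymp\min(h_0,\rho^{1/\beta})$. To estimate $\bar\mu$, use $\kappa=0$, $m=p\mu$ and $w=1$. To estimate $\Delta$, use $m=\mu$ and

$$\hat\Delta=\sum_{j=1}^Mw_j\,\{\hat m(w_j)-\hat m'(w_j)\}.\tag{3}$$

Here $w_1,\dots,w_M$ is an orthonormal basis of the piecewise polynomials of degree less than $\gamma$ on a grid of width of order $\rho^{1/\gamma}$, so that $M\asymp\rho^{-d/\gamma}$.

**Theorem 3.4 (Minimax rates of estimation).** For every $d\ge1$ and $\beta>0$, as $n\to\infty$,

$$\inf_{\hat\mu}\sup_{P\in\mathcal P_\beta}\mathbb E\|\hat\mu-\bar\mu\|\asymp\rho_n(0)=\max\Big\{n^{-1/2},\;n^{-\frac\beta{\beta+d}-\frac\beta{2\beta+d}}\Big\}.$$

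Over pairs $P,P'\in\mathcal P_\beta$ satisfying Assumption 3.2, the minimax value of $\mathbb E\|\hat\Delta-\Delta\|_2$ is of order $\rho_n(d/\gamma)$. The estimators above attain both rates, with $\kappa=0$ and $\kappa=d/\gamma$ respectively. Both lower bounds hold when the confounders are known to be uniform.

Comparing the exponents in (1), the first term determines the rate exactly when

$$(2+\kappa)\,\beta\,(2\beta+d)\ge d\,(\beta+d).\tag{4}$$

For $\kappa=0$ this reads $4\beta^2+\beta d-d^2\ge0$, that is, $\beta/d\ge(\sqrt{17}-1)/8$. No logarithm is lost at the threshold. For example, with three confounders and $\beta=1$, the optimal rate for partial Spearman's rho is $n^{-9/20}$, although $\beta>d/4$.

### 3.4 Inference

Take $\kappa=d/(2\gamma)$ and $\rho=\rho_n(\kappa)$. Compute two independent copies of (3), and let

$$T=\int\langle\hat\Delta_1(z),\hat\Delta_2(z)\rangle\,dz.$$

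**Theorem 3.5 (Detection boundary).** For every $\alpha\in(0,1/3)$ there are constants $t_\alpha,C_\alpha,c_\alpha>0$ such that the following statements hold for all large $n$, uniformly over $P,P'\in\mathcal P_\beta$.

1. The test that rejects when $T>t_\alpha\rho^2$ has rejection probability at most $\alpha$ whenever $Q=0$.
2. It has power at least $1-\alpha$ whenever Assumption 3.2 holds and $Q\ge C_\alpha\rho^2$.
3. Every test with level $\alpha$ over the pairs with equal conditional copulas has power at most $2\alpha$ at some pair satisfying Assumption 3.2 and $Q\ge c_\alpha\rho^2$. This remains true when the confounders are known to be uniform.

The level guarantee allows both conditional margins and the density of the confounders to change arbitrarily within $\mathcal P_\beta$. When $\beta=\gamma=1$, condition (4) says that unknown margins leave the detection rate unchanged exactly when $d\le5$.

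The same boundary applies to a series of $n$ independent observations with a single change at an unknown time in $[\epsilon n,(1-\epsilon)n]$, for fixed $\epsilon\in(0,1/2)$. For the upper bound, compare the first and last $\lfloor\epsilon n\rfloor$ observations. For the lower bound, place the change at the midpoint.

The next result shows that the slower rate can be caused by the margins alone.

**Theorem 3.6 (The simplifying assumption).** Let $0<\beta\le1$, and restrict $\mathcal P_\beta$ to laws satisfying the simplifying assumption. The minimax rate for estimating $\bar\mu$ is still $\rho_n(0)$. The detection boundary for $\sqrt Q$ is also $\rho_n(0)$: for large $n$, some level-$\alpha$ test has power at least $1-\alpha$ whenever $Q\ge C_\alpha\rho_n(0)^2$, and every level-$\alpha$ test has power at most $2\alpha$ at some pair with $Q\ge c_\alpha\rho_n(0)^2$.

## 4 Discussion

Formula (1) gives the cost of unknown conditional margins when the conditional distribution function is Hölder in the confounders and no smoothness in $(x,y)$ is imposed. In that model even Spearman's rho does not follow the $d/4$ rule.

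Several restrictions remain. The observations are independent, the density of the confounders is smooth, and the tuning uses $\beta$ and $\gamma$. The critical value also depends on $L$ and is conservative. We treat smooth embeddings, and make no claim about estimating the copula in supremum norm.

The least favourable copulas have densities between $1/2$ and $3/2$, but they oscillate rapidly. The lower bounds against procedures that are not rank based also use an arbitrary increasing transformation of $X$. Quantitative regularity in $(x,y)$ may therefore permit faster rates.

# SUPPLEMENTARY MATERIALS

## A Conditional copulas and causal mechanisms

Theorem 3.3 of GWQ asserts that equal interventional laws imply equal conditional copulas. This can fail when the law of $X$ changes. Let $X\sim N(0,a^2)$ and $Y=X+\varepsilon$, with $X$, $Z$ and $\varepsilon\sim N(0,1)$ independent. The mechanism does not depend on $a>0$, but the copula is Gaussian with correlation $a/\sqrt{1+a^2}$. Conversely, doubling $Y$ changes the mechanism and preserves the copula. Our theorems concern the copula hypothesis and use no result of GWQ.

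## B Proofs

### B.1 External results and definitions

We use Pinsker's inequality $\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\|\nu')$. We also use Ramsey's theorem: if the $N$-element subsets of $\mathbb N$ are coloured with finitely many colours, then some infinite set has all its $N$-element subsets of one colour.

The kernel $\Pi_h$ is symmetric and vanishes unless its arguments share an $h$-cube. By scaling and Taylor's theorem,

$$|\Pi_h(z,z^*)|\le Ch^{-d},\qquad\|\phi-\Pi_h\phi\|_\infty\le Ch^\beta\|\phi\|_{C^\beta}.\tag{5}$$

The next two lemmas adapt Moran et al. (1985) and Polyanskiy and Wu (2017), respectively.

**Lemma B.1 (Reduction to ranks).** Consider finitely many laws of a Euclidean vector $(X_1,\dots,X_N,O)$, each with a density and bounded support. Let $\phi$ be a possibly randomised decision rule with finitely many values, and let $\epsilon>0$. There are a strictly increasing map $\psi$ and a rule $\phi'$, depending only on $O$ and the ranks of the $X_i$, such that under each law the decisions $\phi(\psi(X_1),\dots,\psi(X_N),O)$ and $\phi'$ are within $4\epsilon$ in total variation.

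*Proof.* Rescale all coordinates to $[0,1)$. Choose a grid of width $1/G$, with $G\ge N$, so fine that averaging each density over the grid cells changes its law by at most $\epsilon$. Also require that two $X_i$ share a grid interval with probability at most $\epsilon$.

For distinct integers $j_1,\dots,j_N$ and a grid cell $o$ for $O$, let $\bar\phi(j,o)$ be the distribution of the decision, averaged over $\prod_i[j_i,j_i+1)\times o$. Partition the probability simplex into finitely many sets of total variation diameter at most $\epsilon$. Colour $\{j_1<\dots<j_N\}$ by recording which set contains $\bar\phi$, for every permutation of $j$ and every $o$.

Take a monochromatic set $t_0<\dots<t_{G-1}$ and put $\psi(x)=t_{\lfloor Gx\rfloor}+Gx-\lfloor Gx\rfloor$. Given ranks $R_i$ and $O\in o$, let $\phi'$ have distribution $\bar\phi((t_{R_i-1})_i,o)$. Under an averaged law, given a grid cell with distinct $X$-intervals, the two decisions are within $\epsilon$. Shared intervals add $\epsilon$, and undoing the averaging adds $2\epsilon$. ∎

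**Lemma B.2 (Comparison with erasures).** Let $O_1,\dots,O_N$ be independent given a parameter $\mathbf s$ with finitely many values. Suppose the law of $O_b$ depends only on $t_b(\mathbf s)$, and has a density within $\epsilon_b$ of $1$ with respect to a fixed probability measure. Independently for each $b$, let $\tilde O_b$ reveal $t_b(\mathbf s)$ with probability $\eta_b=\min(1,4\epsilon_b^2)$, and reveal nothing otherwise. For priors $\pi\ll\pi'$, the KL divergence between the resulting laws of $(O_b)_b$ is at most that between the resulting laws of $(\tilde O_b)_b$.

*Proof.* Replace the coordinates one at a time. Given the other coordinates, let $\nu,\nu'$ be the two posterior laws of $t_b(\mathbf s)$. In the chain rule, $\tilde O_b$ contributes $\eta_b\mathrm{KL}(\nu\|\nu')$. If $\eta_b=1$, then $O_b$ contributes no more, by data processing. Otherwise the two conditional densities of $O_b$ are at least $1/2$ and differ by at most $\epsilon_b\|\nu-\nu'\|_1$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $2\epsilon_b^2\|\nu-\nu'\|_1^2\le4\epsilon_b^2\mathrm{KL}(\nu\|\nu')$. ∎

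### B.2 Proof of Proposition 3.3

For an $h_0$-cube $A$, let $J_A$ be the average of $J_z$ over $A$. Let $\|\cdot\|_A$ be the $C^\beta$ norm after $A$ is rescaled to the unit cube. For every rectangle $R\subset\mathbb R^2$, bounded or not,

$$\|z\mapsto J_z(R)\|_A\le C\{J_A(R)+1/k\}.\tag{6}$$

Indeed, this function has bounded $C^\beta$ norm, so it is within $Ch_0^\beta\le C/k$ of a Taylor polynomial in $\|\cdot\|_A$. The norm of that polynomial is at most a constant times its average absolute value on $A$. Since $J_z(R)\ge0$, this average is at most $J_A(R)+C/k$.

**Step 1: linearisation.** Fix $(z,s)$ and put $e_l=\hat V_l-V$. These two vectors are independent. By (5) and the formula for cumulants of Poisson sums, their means are $O(1/k)$ and their cumulants of order $j\ge2$ are $O(k^{1-j})$. Hence $\mathbb E[e_1\otimes e_2]$ and all joint moments of orders three and four are $O(k^{-2})$.

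Put $U=a_0+\sum_{i=1}^3a_iV_i$. Taylor expansion gives

$$\begin{aligned}
U&=f(V+e_1)-Df\big(V+\tfrac12(e_1+e_2)\big)e_1\\
&=f(V)-\tfrac12D^2f(V)[e_1,e_2]+q_3(e_1,e_2)+O(|e_1|^4+|e_2|^4),
\end{aligned}$$

where $q_3$ is a homogeneous cubic with bounded deterministic coefficients. Also $\|U-f(V)\|\le C(|e_1|^2+|e_2|^2)$. Therefore $m^*(z)=\int U(z,s)J_z(ds)$ satisfies

$$\|\mathbb E\,m^*(z)-m(z)\|\le Ck^{-2},\qquad\mathbb E\|m^*(z)-m(z)\|^2\le Ck^{-2}.\tag{7}$$

By construction, $m^*(z)=\int a_0\,dJ_z+\iint(b_1+b_2)\,dJ_z\,dJ_z$.

**Step 2: conditional bias.** Condition on the pilots. Suppose that $N$ of their points have $Z\in A$, and put $\nu=1+N/k$. Each moment of $\nu$ is bounded uniformly in $n$.

For $z\in A$ and each of the $N+1$ gaps $I$ on the $x$-axis, with left endpoint $x_I$, let

$$M_I(z)=\int_{I\times\mathbb R}a_1(z,s)\,J_z(ds),\qquad D_I(z)=J_z((-\infty,x_I]\times\mathbb R).$$

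Define corresponding terms for the $y$-gaps, using $a_2$. Add one further term, with $M_I=\int a_3\,dJ_z$ and $D_I=p$. Summing over all these terms, for $z,z^*\in A$,

$$\iint b_1(z,s,s^*)\,J_z(ds)\,J_{z^*}(ds^*)=\sum_IM_I(z)D_I(z^*).$$

The definition of $W$ gives

$$\iint_{A\times A} W(z,z^*)M_I(z)D_I(z^*)\,dz\,dz^*=\int_A w\,\{M_ID_I-(M_I-\Pi_{h_1}M_I)(D_I-\Pi_{h_1}D_I)\}.$$

So the conditional mean of (2) is $\int w\check m$, where $\check m=m^*-E_1-E_2$ and

$$\begin{aligned}
E_1&=\sum_I(M_I-\Pi_{h_1}M_I)(D_I-\Pi_{h_1}D_I),\\
E_2(z)&=\iint b_2(z,s,s^*)\,J_z(ds)\,\{J_z-(\Pi_{h_2}J)_z\}(ds^*).
\end{aligned}$$

For fixed $(z,s)$, the function $b_2$ is a bounded combination of indicators of two rectangles. Thus $\|E_2(z)\|\le Ch_2^\beta$ by (5).

To bound $E_1$, let $x_j,y_l$ be the ordered pilot values in $A$, with $x_0=y_0=-\infty$. When $x$ crosses $x_j$, the first coordinate of $\hat V_1+\hat V_2$ changes by a polynomial in $z$ whose $\|\cdot\|_A$ norm is $O(1/k)$. The same holds for the second coordinate when $y$ crosses $y_l$. Taking first differences and mixed second differences, each of $a_1,a_2,a_3$ has the form

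$$\sum_{j,l=0}^Nc_{jl}(z)\,\mathbf 1_{\{x\ge x_j,\,y\ge y_l\}},\qquad\|c_{jl}\|_A\le C\nu^Ck^{-\mathbf 1_{\{j>0\}}-\mathbf 1_{\{l>0\}}}.$$

The bound follows from the fundamental theorem of calculus and the chain rule, because $f$ has bounded derivatives and the pilot polynomials have norm at most $C\nu$. In particular $\sum_{j,l}\|c_{jl}\|_A\le C\nu^C$.

For an $x$-gap, (6) now gives $\|M_I\|_A\le C\nu^C\{J_A(I\times\mathbb R)+1/k\}$. The other terms satisfy the corresponding bounds, so $\sum_I\|M_I\|_A\le C\nu^C$. Apply (5) to $M_I$ in rescaled coordinates and to $D_I$ in the original coordinates. This yields

$$\|E_1(z)\|\le C\nu^C(h_1/h_0)^\beta h_1^\beta\le C\nu^Ch_2^\beta.\tag{8}$$

Together with (7), this proves the bias bound for $\tilde m=\mathbb E\check m$.

**Step 3: variance.** The Poisson pilots are independent across $h_0$-cubes. By (7), (8), the bound on $E_2$ and Cauchy–Schwarz on each cube, the variance of $\int w\check m$ is at most

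$$Ch_0^d(k^{-2}+h_2^{2\beta})\|w\|_2^2\le C\|w\|_2^2/n.$$

It remains to bound the expected conditional variances of the three sums in (2). The first contributes at most $C\|w\|_2^2/n$, since $\|a_0\|\le C\nu$. For a double sum with kernel $\Upsilon$, the Hoeffding decomposition bounds the conditional variance by

$$n^{-1}\mathbb E\|\mathbb E(\Upsilon\mid\text{anchor})\|^2+n^{-1}\mathbb E\|\mathbb E(\Upsilon\mid\text{partner})\|^2+n^{-2}\mathbb E\|\Upsilon\|^2.$$

The functions $b_1,b_2$ are bounded. The kernel $W$ vanishes unless its arguments share an $h_1$-cube. There its norm is at most $Ch_1^{-d}$ times the sum of $\|w(z)\|$, $\|w(z^*)\|$ and the cube average of $\|w\|$. By (5) and Jensen's inequality, the first two terms are therefore $O(\|w\|_2^2/n)$ for both double sums.

For the sum involving $b_1$, the last term is $O(\|w\|_2^2/(n^2h_1^d))$, and

$$\frac1{n^2h_1^d}\asymp\Big(\frac1n\cdot\frac1{kn^2h_2^d}\Big)^{1/2}\le\sigma^2.$$

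For the sum involving $b_2$, fix $z^*\in A$. By (6), the expected number of pilot points in $A$ with $X\in[x^*,x)$ is at least $ck\{F_{z^*}(x)-F_{z^*}(x^*)\}-C$. Averaging over the pilots and the partner gives

$$\mathbb P(x_-<X^*\le x\mid Z^*=z^*)\le C\int_{-\infty}^xe^{-ck\{F_{z^*}(x)-F_{z^*}(x^*)\}}\,dF_{z^*}(x^*)\le C/k,$$

where we used continuity of $F_{z^*}$. The same holds for $Y$. The last term for $b_2$ thus has expectation $O(\|w\|_2^2/(kn^2h_2^d))$. ∎

### B.3 Proof of the upper bounds in Theorems 3.4–3.6

We have $k^{-2}\le\rho_n(0)\le\rho$. By (1) and the choice of $h_2$, the bias in Proposition 3.3 is $O(\rho)$ and

$$\sigma^2\le C\{n^{-1}+(kn^2\rho^{d/\beta})^{-1}\}\le C\rho^{2+\kappa}.$$

For $\kappa=0$ this gives the upper bound for $\bar\mu$. Under the simplifying assumption $Q=\|\bar\mu-\bar\mu'\|^2$. Rejecting when the two estimates differ by a large multiple of $\rho$ then gives the test in Theorem 3.6, by Chebyshev's inequality.

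Let $D=\mathbb E\hat\Delta$, and let $\Sigma$ be the covariance operator of $\hat\Delta$ on $L^2([0,1]^d;\mathcal H)$. If $Q=0$ or Assumption 3.2 holds, polynomial approximation and the bias bound give $\|D-\Delta\|_2\le C\rho$.

Proposition 3.3 with the scalar weights $w_j$ gives $\operatorname{tr}\Sigma\le CM\sigma^2$. With weights $w(z)=\langle\sum_jw_j(z)\phi_j,\cdot\rangle$, for $\phi_j\in\mathcal H$, it gives $\|\Sigma\|_{\rm op}\le C\sigma^2$.

For $\kappa=d/\gamma$ it follows that $\mathbb E\|\hat\Delta-\Delta\|_2^2\le C\rho^2$. For $\kappa=d/(2\gamma)$ we have $M\sigma^4\le C\rho^4$, and so

$$\mathbb ET=\|D\|_2^2,\qquad\operatorname{Var}T=2\langle\Sigma D,D\rangle+\operatorname{tr}\Sigma^2\le C\rho^2\|D\|_2^2+C\rho^4.$$

Under the null, $\|D\|_2\le C\rho$. Under the alternative, $\|D\|_2\ge\sqrt{Q/L}-C\rho$. Chebyshev's inequality proves parts 1 and 2 of Theorem 3.5, on choosing first $t_\alpha$ and then $C_\alpha$ large. ∎

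### B.4 Proof of the lower bounds in Theorems 3.4 and 3.5

Throughout, $Z$ is uniform. Since $\partial_1\partial_2\Phi\not\equiv0$, we can choose $\chi,\tau\in C_c^\infty((0,1))$, extended by zero, with $|\chi'|,|\tau'|\le1$ and

$$e:=\int_0^1\Psi(u)\,du\ne0,\qquad\Psi(u)=\chi(u)\int_0^1\partial_1\partial_2\Phi(u,v)\,\tau(v)\,dv.$$

If $\Gamma(0)=\Gamma(1)=0$ and $\Gamma$ is $1$-Lipschitz, then $uv+\Gamma(u)\tau(v)$ is a copula. Integration by parts shows that its embedding is

$$\iint\Phi(u,v)\,du\,dv+\iint\partial_1\partial_2\Phi(u,v)\,\Gamma(u)\tau(v)\,du\,dv.\tag{9}$$

The following building block uses a random margin to conceal a change of dependence from any single observation. For $\omega=(t,u,\epsilon)$ put

$$g_\omega(v)=\tfrac14v(1-v)+t\,\chi(u+\epsilon v)\,v^2(1-v)^2,\qquad v\in[0,1].$$

**Lemma B.3 (Compensating margins).** There are $t_0>0$ and increasing bijections $R_{\omega,\varphi}$ of $[0,1]$, indexed by $\omega\in[-t_0,t_0]\times[0,1]^2$ and $\varphi\in\mathbb R/2\pi\mathbb Z$, with these properties. The map $(\xi,\omega,\varphi)\mapsto R_{\omega,\varphi}(\xi)$ is smooth, and $|g_\omega'|\le1/2$. The function

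$$(\xi,y)\mapsto R_{\omega,\varphi}(\xi)\,y+g_\omega(R_{\omega,\varphi}(\xi))\,\tau(y)\tag{10}$$

is a distribution function on $[0,1]^2$ with density between $1/8$ and $3$. Its average over uniform $\varphi$ does not depend on $\omega$.

*Proof.* Put $R=\xi+b\,\xi(1-\xi)\cos\varphi$, with $b=b(\xi,\omega)$ to be chosen. Then $\mathbb E_\varphi R=\xi$ and $R(1-R)=\xi(1-\xi)\Xi$, where

$$\Xi=\{1+b(1-\xi)\cos\varphi\}\{1-b\xi\cos\varphi\}.$$

Since $\mathbb E_\varphi\Xi=1-b^2\xi(1-\xi)/2$,

$$\mathbb E_\varphi g_\omega(R)=\tfrac14\xi(1-\xi)-\xi^2(1-\xi)^2\Big\{\frac{b^2}8-t\,\mathbb E_\varphi[\chi(u+\epsilon R)\,\Xi^2]\Big\}.$$

We set the expression in braces equal to $1/32$. At $t=0$ this equation has the solution $b=1/2$, and its derivative in $b$ is $1/8$. The implicit function theorem and compactness give a smooth solution for $|t|\le t_0$. It tends to $1/2$ in $C^1$ as a function of $\xi$, uniformly in $(u,\epsilon)$, as $t\to0$.

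For small $t_0$ we thus have $1/4\le R'\le2$ and $|g_\omega'|\le1/2$. The density of (10) is $R'\{1+g_\omega'(R)\tau'\}$, which has the stated bounds. ∎

We call the average in Lemma B.3 the *reference law*.

**Step 1: signs.** Let $\kappa\in\{0,d/(2\gamma),d/\gamma\}$ and $\rho=\rho_n(\kappa)$. Let $c_0\in(0,1)$ be a small constant, chosen last. The constants $C$ below do not depend on it. We will take $\delta\in[c_0\rho/2,c_0\rho]$. For a large fixed $C_1\ge1$, redefine

$$h_0=C_1k^{-1/\beta},\qquad h_2=C_1\delta^{1/\beta}.$$

If $\kappa>0$, divide $[0,1]^d$ into *bins* $B$ of side $r=1/\lfloor(C_1\delta^{1/\gamma})^{-1}\rfloor\ge h_2$, with lower corners $z_B$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$. For a vector of signs $\mathbf s=(s_B)$ put

$$\theta_{\mathbf s}(z)=\vartheta\sum_Bs_B\,\phi((z-z_B)/r),$$

where $0<\vartheta\le\min(1,2^{-d}t_0)$ is a small constant. If $\kappa=0$, use one bin with $r=1$ and $\theta_{\mathbf s}\equiv\pm\vartheta$.

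For large $n$ we construct possibly random laws $P_{\mathbf s}\in\mathcal P_\beta$ with two properties.

**(a)** The conditional copulas are determined by $\mathbf s$, and $\mu_{\mathbf s}-\mu_{\mathbf s'}=\delta(\theta_{\mathbf s}-\theta_{\mathbf s'})e_n$. The function $e_n$ converges in $C^\gamma$ to a fixed nonzero multiple of $e$.

**(b)** Average over the random law. Conditionally on side information whose law is free of $\mathbf s$, the $Z$'s, the $Y$'s and the ranks of the $X$'s are functions of observations to which Lemma B.2 applies. The resulting erasure experiment reveals the signs of a random set of bins, independent of $\mathbf s$. Each bin belongs to this set with probability at most

$$\varpi=Cc_0^2\,r^d\rho^{-\kappa}.\tag{11}$$

If the first term in (1) is the maximum, take $\delta=c_0\rho$, uniform margins, and the copula $uv+\delta\theta_{\mathbf s}(z)\chi(u)\tau(v)$. This law is in $\mathcal P_\beta$ for large $C_1$, because $r\ge h_2$. Property (a) holds with $e_n=e$, by (9). Given the $Z$'s, each observation has density within $\delta$ of $1$. A bin is therefore revealed with probability at most $4nr^d\delta^2$, which gives (11).

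In Steps 2–4 the second term in (1) is the maximum. Then $\rho^{2+\kappa}\ge n^{-1}$ and $\rho^{2+\kappa+d/\beta}\le n^{-2}$. Hence $\rho\le n^{-\beta/d}$ and $k\rho\to0$. We may therefore choose $\delta=1/(k\ell)$ in the required range, with $\ell$ an integer. Note that

$$h_2\le h_0,\qquad \frac{nh_0^d}k\le C,\qquad\frac{n^2h_2^d}{k\ell^2}=C_1^d\,n^2k\,\delta^{2+d/\beta}\le Cc_0^2\rho^{-\kappa}.\tag{12}$$

**Step 2: construction.** Choose $0\le\lambda\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Put $\lambda_a(z)=\lambda(z/h_0-a)$. Let $\mathcal A\subset\mathbb Z^d$ be the finite set of indices needed on $[0,1]^d$, in any fixed order. The function $\lambda_*=\sum_a\lambda_a^2$ lies between $2^{-d}$ and $1$.

A *box* is a pair $(i,a)\in[k]\times\mathcal A$. It contains $\ell$ *cells* $\mathsf c=(i,a,j)$, $j\in[\ell]$. Order the cells lexicographically, and let $N_{\mathsf c}$ be the number preceding $\mathsf c$. At $z$, give $\mathsf c$ mass $\delta\lambda_a(z)$. These masses sum to one, and the total mass preceding $\mathsf c$ is

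$$u_{\mathsf c}(z)=\frac1k\Big\{i-1+\sum_{a'<a}\lambda_{a'}(z)+\frac{j-1}\ell\lambda_a(z)\Big\}.$$

Choose $\zeta\in C_c^\infty((-1,1)^d)$ equal to one on $[-1/2,1/2]^d$. Let the *phases* $\varphi_{\mathsf c,b}$, $b\in\mathbb Z^d$, be independent and uniform on $[0,2\pi]$, and put

$$\varphi_{\mathsf c}(z)=\sum_b\zeta(z/h_2-b)\,\varphi_{\mathsf c,b}.$$

At every $z$ some coefficient equals one, so $\varphi_{\mathsf c}(z)$ is uniform modulo $2\pi$. Locations at distance at least $2h_2$ use disjoint sets of phases.

Given the phases and $Z=z$, choose a cell $\mathsf c$ according to its mass. Draw $(\xi,Y)$ from (10), with

$$\omega=\big(\theta_{\mathbf s}(z)/\lambda_*(z),\;u_{\mathsf c}(z),\;\delta\lambda_a(z)\big),\qquad\varphi=\varphi_{\mathsf c}(z).$$

Set $X=N_{\mathsf c}+\xi$. This defines $P_{\mathbf s}$. Its margins are continuous, and with $R=R_{\omega,\varphi}(\xi)$,

$$P_z(X\le N_{\mathsf c}+\xi,\;Y\le y)=u_{\mathsf c}(z)\,y+\delta\lambda_a(z)\{Ry+g_\omega(R)\tau(y)\}.\tag{13}$$

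As a function of $z$, this is a constant in $[0,1]$ plus $k^{-1}\phi_0(z/h_0)+\delta\phi_2(z/h_2)$. Since $h_2\le\min(h_0,r)$, the functions $\phi_0,\phi_2$ and their derivatives of each order are bounded independently of $n$, $C_1$ and the phases. The $C^\beta$ norm of (13) is therefore at most $1+CC_1^{-\beta}$, with this $C$ free of $C_1$. Fix $C_1$ so that the bound is at most $2$. Then $P_{\mathbf s}\in\mathcal P_\beta$.

**Step 3: property (a).** By (13), the conditional copula is $uv+\Gamma_z(u)\tau(v)$, where

$$\Gamma_z(u_{\mathsf c}+\delta\lambda_av)=\delta\lambda_a\,g_\omega(v),\qquad v\in[0,1].$$

It does not depend on the phases. By (9), the part of $\mu_{\mathbf s}(z)$ that depends on $\mathbf s$ is

$$\theta_{\mathbf s}\sum_{\mathsf c}\frac{\delta^2\lambda_a^2}{\lambda_*}\int_0^1\Psi(u_{\mathsf c}+\delta\lambda_av)\,v^2(1-v)^2\,dv=\delta\,\theta_{\mathbf s}\,e_n.$$

Summing over $i$, with $\Psi_k(u)=k^{-1}\sum_{i\in\mathbb Z}\Psi(u+i/k)$, we find

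$$e_n=\frac1\ell\sum_{j=1}^\ell\sum_a\frac{\lambda_a^2}{\lambda_*}\int_0^1\Psi_k(u_{(1,a,j)}+\delta\lambda_av)\,v^2(1-v)^2\,dv.$$

The function $\Psi$ is smooth and compactly supported. By Poisson summation, $\Psi_k-e$ and each of its derivatives decay faster than every power of $k$. Replacing $\Psi_k$ by $e$ in the last display gives exactly $e/30$. Each derivative in $z$ costs a factor $O(h_0^{-1})$, which is a fixed power of $k$. Hence $\|e_n-e/30\|_{C^\gamma}\to0$.

**Step 4: property (b).** Take as side information the $Z$-value and the box of every observation. Its law depends on neither the signs nor the phases. Given this information, different boxes are independent, because they use different phases. From each box we observe the $Y$'s and the order of the $X$'s. This determines all the $X$-ranks.

Consider a box holding $q$ observations, and rescale its $x$-range to $[0,1]$. Their joint density on $[0,1]^{2q}$ lies between $8^{-q}$ and $3^q$. Compare it with the density of $q$ independent observations, each having a uniform cell and the reference law within that cell. By Lemma B.3, the two densities agree whenever the $q$ cells are distinct.

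The set of $x$-vectors with a repeated cell has volume at most $q^2/\ell$. It is symmetric under permutations, so it occupies at most this fraction of each of the $q!$ order regions. Integrating over such a region, the likelihood ratio of the observed order and $Y$'s differs from one by at most

$$24^qq^2/\ell\le100^q/\ell.$$

Call an observation *crowded* if another observation in its box has a $Z$-value at distance less than $2h_2$ from its own. An uncrowded observation uses phases that no other observation uses. It is therefore independent of the others, with a law free of $\mathbf s$. So the law of the box depends only on the signs of the bins containing its crowded observations.

In Lemma B.2, the box reveals these signs with probability at most $4\cdot10^{4q}/\ell^2$. The expected number of ordered pairs that share a box, lie within $2h_2$, and have their first member in a given bin is at most $Cn^2r^dh_2^d/k$. Given such a pair, $q-2$ is binomial with mean at most $nh_0^d/k\le C$. Hence $10^{4q}$ has bounded conditional expectation. A union bound shows that the bin is revealed with probability at most

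$$Cr^d\,\frac{n^2h_2^d}{k\ell^2}.$$

By (12), this proves (11).

**Step 5: conclusion.** Use independent phases in the two samples, and translate the second sample's $X$-range to the right of the first. The pooled ranks are then determined by the ranks within each sample.

After averaging over the phases, there are finitely many laws of the data, each with a density and bounded support. Applying a strictly increasing map to $X$ preserves $\mathcal P_\beta$ and every conditional copula. By Lemma B.1 it is enough, up to an arbitrarily small error, to consider decisions based on the $Z$'s, the $Y$'s and the $X$-ranks.

For large $n$ and small $\vartheta$, property (a) gives

$$\|\mu_{\mathbf s}-\mu_{\mathbf s'}\|_{C^\gamma}\le L,\qquad\|\mu_{\mathbf s}-\mu_{\mathbf s'}\|_2^2\asymp\delta^2r^d\,\#\{B:s_B\ne s'_B\}.\tag{14}$$

*Testing.* Let $\kappa=d/(2\gamma)$. Under the null prior, take $\mathbf s=\mathbf s'$ uniform, so that the conditional copulas agree. Under the alternative prior, take $\mathbf s,\mathbf s'$ independent and uniform. With probability tending to one they differ in at least a quarter of the bins, and then $Q\ge c\delta^2$ by (14).

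In the erasure experiment, the KL divergence of the null from the alternative is $\log2$ times the expected number of bins revealed by both samples. By Lemma B.2 and (11), the divergence for the rank data is at most

$$r^{-d}\varpi^2\le Cc_0^4\,r^d\rho^{-d/\gamma}\le Cc_0^4.$$

For small $c_0$, Pinsker's inequality bounds the average power of a level-$\alpha$ test by $3\alpha/2$. For large $n$, some pair with $Q\ge c\delta^2$ therefore has power at most $2\alpha$. This proves part 3 of Theorem 3.5.

*Estimation.* For $\kappa=0$ or $\kappa=d/\gamma$, (11) gives $\varpi\le Cc_0^2$. Let $\mathbf s$ be uniform, and keep $\mathbf s'$ fixed. Compare this prior with its conditional version given either value of $s_B$. By Lemma B.2, the divergence of the conditional mixture from the unconditional one is at most $\varpi\log2$. For small $c_0$, every rank rule therefore misclassifies each sign with probability at least $1/3$.

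Given any estimator, choose the sign vector whose target is nearest to it. Apply Lemma B.1 to this decision. After the resulting transformation of $X$, its expected fraction of wrong signs is at least $1/4$.

For $\Delta$, (14) and the triangle inequality bound the loss below by $c\delta$ times that fraction. For $\bar\mu$ there is one sign, and by (a) the two targets are at least $c\delta$ apart. In both cases the maximal risk is at least $c\delta$, which proves Theorem 3.4. ∎

### B.5 Proof of the lower bounds in Theorem 3.6

Take $\kappa=0$. If $\rho=n^{-1/2}$, the family in Step 1 of Section B.4 satisfies the simplifying assumption, and its two $n$-sample laws are within $Cc_0$ in total variation. This gives both lower bounds.

Otherwise $\beta<d/2$. Keep $k,\ell,\delta,h_0,h_2$ from Section B.4. For fixed $c_0$, the integer $\ell$ has order $n^{\beta/(2\beta+d)}$, so $\ell^4/n\to0$.

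**Construction.** First perform Step 2 with a single index $a$, with $\lambda_a\equiv1$, and with $\theta\equiv\pm\vartheta$. Multiply the first coordinate by $\delta$, and call the result $\tilde X\in[0,1]$. The copula of $(\tilde X,Y)$ does not depend on $z$, and by Step 3 its two embeddings are at distance of order $\delta$. The conditional density is at most $3$. The conditional distribution function has Hölder constant at most $CC_1^{-\beta}$.

Now use the original partition of unity. At $z$, cut each *block* $((i-1)/k,i/k]$ into consecutive windows $I_{i,a}(z)$ of lengths $\lambda_a(z)/k$. Let $N_{i,a}$ be the lexicographic position of $(i,a)$, and set

$$X=N_{i,a}+\tilde X\qquad\text{when }\tilde X\in I_{i,a}(Z).$$

For each $z$ this transformation is strictly increasing, so it preserves the copula.

For $\xi\in[0,1]$, the event $\{X\le N_{i,a}+\xi\}$ equals $\{\tilde X\le x(z)\}$ almost surely, where $x(z)$ is the point of the closed window nearest to $\xi$. A window of length zero is treated as a point. Since $\beta\le1$,

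$$|x(z)-x(z')|\le Ck^{-1}\min(1,|z-z'|/h_0)\le CC_1^{-\beta}|z-z'|^\beta.$$

The constants multiplying $C_1^{-\beta}$ are free of $C_1$. For large $C_1$ the resulting laws therefore belong to $\mathcal P_\beta$.

**Separating the close pairs.** Condition on the $Z$-values and the blocks, whose law is free of the sign and the phases. Call two observations in the same block *close* if their $Z$-distance is less than $2h_2$, and *neighbours* if it is less than $2h_0$. Only neighbours can share a window label $(i,a)$.

Let $\mathcal E$ be the event that distinct close pairs are disjoint, and that no member of one is a neighbour of a member of another. By a union bound and (12),

$$\mathbb P(\mathcal E^c)\le C\Big(\frac{n^3h_2^{2d}}{k^2}+\frac{n^4h_2^{2d}h_0^d}{k^3}\Big)\le\frac Cn\Big(\frac{n^2h_2^d}k\Big)^2\le\frac{C\ell^4}n\to0.$$

On $\mathcal E$, reveal $(\tilde X,Y)$ for every observation outside the close pairs. These values have a law free of the sign. They are independent of the close pairs, which are also independent of each other.

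For each close pair, cut its block at the window endpoints for its two $Z$-values, and at the revealed $\tilde X$-values of its neighbours. Let $q$ be the number of resulting intervals. Disclose the pair's two $Y$-values, the intervals containing its two $\tilde X$-values, and their order. Together these data determine all the $X$-ranks.

**Information in one pair.** Rescale the block to $[0,1]$. Let $\mathsf D\subset[0,1]^2$ be the set where the two $\tilde X$-values share one of the $\ell$ cells. The densities of the pair under the two signs are bounded above and below by positive constants. They agree outside $\mathsf D$, by Lemma B.3.

The disclosed intervals and order partition $[0,1]^2$ into atoms $\mathsf A$. Each atom is a rectangle $I\times I'$, or one of the two triangular halves of $I'\times I'$. Writing $|\cdot|$ for length or area, in either case $|\mathsf A\cap\mathsf D|/|\mathsf A|\le1/(\ell|I'|)$. The part of $\mathsf D$ with second coordinate in $I'$ has area $|I'|/\ell$. Thus the disclosed data of the pair satisfy

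$$\mathrm{KL}\le\chi^2\le C\sum_{\mathsf A}\frac{|\mathsf A\cap\mathsf D|^2}{|\mathsf A|}\le C\sum_{I'}\frac{|I'|}\ell\cdot\frac1{\ell|I'|}=\frac{Cq}{\ell^2}.$$

The expected number of close pairs is at most $Cn^2h_2^d/k$. Given such a pair, $\mathbb Eq\le C(1+nh_0^d/k)\le C$. By (12), the expected total divergence on $\mathcal E$ is at most $Cc_0^2$. The laws of the $Z$'s, the $Y$'s and the $X$-ranks under the two signs are therefore within $Cc_0+o(1)$ in total variation.

Choose $c_0$ small and apply Lemma B.1, as in Step 5. Deciding between the two signs gives the lower bound for estimation. Testing the signs $(+,+)$ against $(+,-)$ in the two samples gives the lower bound for detection. ∎
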